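\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\x}{\mathbf{x}}

\title{A short proof of exact identifiability for partially observed near-linear stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Stochastic differential equation (SDE) models in biology are often fitted to measurements of a single species, and it is important to know which parameters such data can determine. For near-linear two-dimensional models, Browning et al.\ address this question by recursively eliminating the unobserved moments. Identifiability then follows from a linear independence property, which they leave as a conjecture. In this work, we derive their result from one fact: if $L$ is the generator and $x$ is the observed variable, the polynomials $L^kx^n$ with $k\le n$ form a basis of all polynomials in the state. That they span gives the elimination. That they are independent gives the conjectured property, in a corrected form, whenever the initial state is varied. We also show that one initial state suffices if the noise is non-degenerate, and we analyse five of their models by hand.
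\end{abstract}

\section{Introduction}

Random fluctuations in a biological measurement can carry information about species that are never measured. To use this information, one must know which model parameters are \textit{structurally identifiable}, meaning that ideal data would determine them \cite{Bellman}.

For ordinary differential equation (ODE) models, a standard method eliminates the hidden states and reads identifiable combinations from the coefficients of the equations that remain \cite{Ljung}. The last step needs care. The equations must be suitably reduced \cite{Gross}, and their coefficients may be identifiable only from several experiments \cite{Ovchinnikov}. For stochastic models, results are available for fully observed SDEs \cite{Wang,Faul,Yu} and for partially observed velocity-jump processes \cite{Ceccarelli}. Partially observed SDEs can be studied through their moment equations, which in \cite{Browning20} are closed by approximation when the model is non-linear.

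Browning, Chappell, Rahkooy, Loman and Baker \cite{BCRLB} remove this approximation for a class of two-dimensional models. Their main result is given as a procedure and its range of application (Algorithm~1, Figure~4 and Section~5 of that paper), and makes three assertions. Every moment can be written in terms of observed moments and their derivatives. At each order, the observed moments obey a \textit{necessarily satisfied equation}. Finally, the coefficients of that equation are identifiable, provided that its terms are linearly independent. The first two assertions are reached by nested substitution and differentiation. The independence is conjectured, and the examples are completed by computer algebra.

In this work, we prove the three assertions by comparing leading monomials. The triangular structure of the moment equations is due to \cite{BCRLB}. Our contribution is to see that it selects a basis, so that no substitutions are needed and independence follows from the same argument. Using iterated derivatives of the output as coordinates is a classical idea for ODEs \cite{Hermann}, as is evaluating them at the initial time \cite{Pohjanpalo}; the latter also appears in \cite{Yu,Ceccarelli}.

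Section~\ref{prelim} gives the definitions, and Section~\ref{basis} contains the whole proof. The rest of Section~\ref{nse} extends the result to a single initial state and gives a convenient way to compute. We treat linear and non-linear examples in Sections~\ref{linear} and~\ref{nonlinear}.

\section{Preliminaries}\label{prelim}

Let $\x(t)=[x(t),y(t)]^\intercal$ solve
\[
\dd\x=\mathbf f(\x;\bm\theta)\,\dd t+\mathbf g(\x;\bm\theta)\,\dd\mathbf W,
\]
where $\mathbf f$ and $\mathbf G=\mathbf g\mathbf g^\intercal$ are polynomial in $\x$, and only $x$ is observed. The generator is
\[
L=f_1\partial_x+f_2\partial_y+\tfrac12G_{11}\partial_x^2+G_{12}\partial_x\partial_y+\tfrac12G_{22}\partial_y^2.
\]
We write $\langle\cdot\rangle$ for expectation, $m_{i,j}=\langle x^iy^j\rangle$, and $m_n=m_{n,0}$ for the observed moments, so that $m_0=1$. As is implicit in \cite{BCRLB}, all moments are assumed bounded on bounded time intervals; Appendix~\ref{local} removes this assumption for fixed initial states. It\^o's lemma gives $\langle P\rangle'=\langle LP\rangle$ for every polynomial $P$, and so
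\begin{equation}\label{derivative}
m_n^{(k)}=\langle L^kx^n\rangle.
\end{equation}
A \textit{necessarily satisfied equation} is a finite relation $\sum a_{n,k}m_n^{(k)}=0$ that follows from the moment equations alone, that is, one for which $\sum a_{n,k}L^kx^n=0$ as a polynomial.

\begin{definition}\label{near}
The model is \textnormal{near-linear} if every monomial $x^ky^l$ in $L(x^iy^j)$ has either $l\le j$, or $l=j+1$ and $k<i$, and if $x^{i-1}y^{j+1}$ occurs with non-zero coefficient whenever $i\ge1$.
\end{definition}

These are the models on which Algorithm~1 of \cite{BCRLB} can eliminate every moment. The first condition is its Step~3, and the second allows the divisions in Steps~4.1 and~6.2. We consider only parameter values for which the model is near-linear.

\begin{definition}\label{ident}
An \textnormal{experiment} is a collection of one or more initial distributions for the model with parameters $\bm\theta$. We call $\bm\theta^*$ \textnormal{indistinguishable} from $\bm\theta$ if, for each of these, some initial distribution under $\bm\theta^*$ gives the process $x$ the same finite-dimensional distributions. A combination $\varphi$ is \textnormal{structurally identifiable} if $\varphi(\bm\theta^*)=\varphi(\bm\theta)$ for all such $\bm\theta^*$.
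\end{definition}

This is the global notion in \cite[Definition~2.2]{BCRLB}, with the initial condition made explicit and allowed to be unknown. The equilibrium regime studied there is the experiment in which the stationary distribution is conditioned on $x(0)$. Terms $m_n^{(k)}$ are \textit{linearly independent} in an experiment if no non-trivial constant linear combination of them vanishes at all times and for all of its initial distributions.

For example, take $\dd x=y\,\dd t+\dd W_1$ and $\dd y=-ay\,\dd t+\dd W_2$. Then $Lx=y$, $Lx^2=2xy+1$ and $L^2x^2=2y^2-2axy$. Each application of $L$ trades a power of $x$ for a power of $y$. When no power of $x$ is left, the next application gives a relation, such as $L^2x=-aLx$, or $m_1''=-am_1'$.

\section{Necessarily satisfied equations}\label{nse}

\subsection{A basis of observed quantities}\label{basis}

We call the term $m_n^{(k)}$ \textit{basic} if $0\le k\le n$. Parts (i)--(iii) below contain the three assertions of \cite{BCRLB}, and part (iv) supplies the independence.

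\begin{theorem}\label{main}
The following hold for every near-linear model.
\begin{enumerate}
\item[(i)] Each moment $m_{i,j}$ is a linear combination of basic terms $m_n^{(k)}$ with $k\le j$.
\item[(ii)] For each $n\ge0$, exactly one necessarily satisfied equation expresses $m_n^{(n+1)}$ in basic terms. It has the form
\begin{equation}\label{En}
m_n^{(n+1)}=\sum_{k\le\min(i,n)}c_{n,i,k}(\bm\theta)\,m_i^{(k)}.\tag{$E_n$}
\end{equation}
Every necessarily satisfied equation is a linear combination of these equations and their derivatives.
\item[(iii)] Let a necessarily satisfied equation be given for each $\bm\theta$, with one fixed term having coefficient one. If its other terms are linearly independent in the experiment, its coefficients are structurally identifiable.
\item[(iv)] If the experiment includes a set of fixed initial states of positive area, the basic terms are linearly independent. In particular, every $c_{n,i,k}$ is then structurally identifiable.
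\end{enumerate}
\end{theorem}

\begin{proof}
Order monomials first by the power of $y$ and then by the power of $x$. If $P$ has leading monomial $x^iy^j$, then
\begin{equation}\label{step}
LP\ \text{ has }\ \begin{cases}\text{leading monomial }x^{i-1}y^{j+1},& i\ge1,\\ \text{degree at most $j$ in $y$},& i=0.\end{cases}
\end{equation}
Indeed, this is Definition~\ref{near} when $P=x^iy^j$. Smaller monomials contribute only terms of degree at most $j$ in $y$, or terms $x^ky^{j+1}$ with $k<i-1$.

It follows that $L^jx^{i+j}$ has leading monomial $x^iy^j$. Thus each monomial leads exactly one of the polynomials $L^kx^n$ with $k\le n$. Since the order is a well-ordering,
\begin{equation}\label{B}
\{L^kx^n:0\le k\le n\}\ \text{ is a basis of }\ \mathbb R[x,y],
\end{equation}
and the members with $k\le j$ span the polynomials of degree at most $j$ in $y$.

(i) Expand $x^iy^j$ in this basis and use \eqref{derivative}.

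(ii) The leading monomial of $L^nx^n$ is $y^n$, so $L^{n+1}x^n$ has degree at most $n$ in $y$. Its unique expansion in the basis is \eqref{En}. These equations and their derivatives express each non-basic term through terms with fewer derivatives. They therefore reduce any necessarily satisfied equation to one among basic terms, which is trivial by \eqref{B}.

(iii) Indistinguishable parameters give the same observed moments. Subtract their two equations. The normalised term cancels, and independence makes the other coefficients equal.

(iv) Suppose that a combination $\sum a_{n,k}m_n^{(k)}$ of basic terms vanishes. At $t=0$, this says that the polynomial $\sum a_{n,k}L^kx^n$ vanishes on a set of positive area. It is therefore zero, and every $a_{n,k}=0$ by \eqref{B}.
\end{proof}

Appendix~\ref{algorithm} checks that \eqref{En} is the $n$th equation of \cite{BCRLB}, normalised and reduced by the earlier equations. It also shows that the conjectured independence can fail without this reduction.

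\subsection{A single initial state}

Theorem~\ref{main} uses only the distribution of $x$ at one time. Joint distributions let us go further. An \textit{expression} $Z$ is a finite linear combination, with fixed real coefficients, of products of two operations: applying $L$ and multiplying by $x$. Stars denote the corresponding objects under $\bm\theta^*$. Such products are familiar from generating series for ODEs \cite{Walter}, and their commutators from non-linear filtering \cite{Brockett}.

\begin{proposition}\label{transfer}
Suppose that either \textnormal{(a)} the basic terms are linearly independent in the experiment, or \textnormal{(b)} the experiment includes one fixed initial state $\x_0$ at which $\mathbf G$ is positive definite. If $\bm\theta^*$ is indistinguishable from $\bm\theta$, then $Z^*1=0$ implies $Z1=0$ for every expression $Z$.
\end{proposition}

\begin{proof}
Consider $\langle x(t_1)^{n_1}\cdots x(t_N)^{n_N}\rangle$ for $t_1\le\dots\le t_N$. Differentiate $k_N$ times in $t_N$, set $t_N=t_{N-1}$, and continue down to $t_1$. By It\^o's lemma, the result is $\langle L^{k_1}x^{n_1}\cdots L^{k_N}x^{n_N}\rangle$ at time $t_1$, where each $L$ acts on everything to its right. Hence
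\begin{equation}\label{match}
\langle Y1\rangle=\langle Y^*1\rangle^*\quad\text{for every expression $Y$.}
\end{equation}
If $Z^*1=0$, the polynomial $P=Z1$ therefore satisfies $\langle YP\rangle=0$ at all times and for every $Y$. In case (a), expanding $P$ in the basis \eqref{B} gives $P=0$.

In case (b), we have $(YP)(\x_0)=0$ for every $Y$. Choose affine coordinates $(\xi,\eta)$ centred at $\x_0$, with $\xi$ a multiple of $x-x_0$, in which $\mathbf G(\x_0)$ is the identity. Suppose that $P\ne0$ has degree $j$ in $y$. By \eqref{step}, the polynomials $L^k(x^kP)$, $0\le k\le j$, have degrees $j,\dots,2j$ in $y$. The polynomials $1,\eta^2,\dots,\eta^{2j}$ have degrees $0,2,\dots,2j$. Over the rational functions of $x$, these families span two subspaces of dimension $j+1$ in a space of dimension $2j+1$, so the subspaces share a non-zero element. Clearing denominators, we find an expression $Y$ for which $Q=YP$ is non-zero and even in $\eta$.

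Let $\xi^l\eta^{2k}$ be a monomial of least total degree in $Q$. The expression $D=L\xi-\xi L$ is a first-order differential operator with principal part $\partial_\xi$ at $\x_0$, so $2L-D^2$ has principal part $\partial_\eta^2$ there. All derivatives of $Q$ of order below $l+2k$ vanish at $\x_0$. Therefore
\[
\big(D^l(2L-D^2)^kYP\big)(\x_0)=\big(\partial_\xi^l\partial_\eta^{2k}Q\big)(\x_0)\ne0,
\]
which is a contradiction.
\end{proof}

For calculations, set
\[
v=Lx,\qquad w=L(xv)-xLv.
\]
By \eqref{step}, their leading monomials are $y$ and $y^2$. Every polynomial of degree at most two in $y$ is therefore a unique combination of $1$, $v$ and $w$ with coefficients in $\mathbb R[x]$. Again by \eqref{step}, this applies to $Lv$, $Lw$ and $G_{11}=Lx^2-2xv$.

\begin{corollary}\label{read}
Under \textnormal{(a)} or \textnormal{(b)}, the coefficients of every equation \eqref{En} are structurally identifiable. So are the coefficients of $G_{11}$, $Lv$ and $Lw$ with respect to $1,v,w$.
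\end{corollary}

\begin{proof}
Under $\bm\theta^*$, each expansion is an identity of the form $Z^*1=0$. It holds with the same coefficients under $\bm\theta$, where it is unique.
\end{proof}

\subsection{Additive noise}

Three of our examples have the form
\begin{equation}\label{additive}
\begin{aligned}
\dd x&=\big(F(x)+\lambda y\big)\dd t+p\,\dd W_1,\\
\dd y&=\big(H(x)+K(x)y\big)\dd t+r\,\dd W_1+s\,\dd W_2,
\end{aligned}
\end{equation}
with $F,H,K$ polynomial. This model is near-linear for $\lambda\ne0$, and $\mathbf G$ is positive definite for $ps\ne0$. Define
\[
U=F_x+K,\qquad V=\lambda H-KF,\qquad R=(pK-\lambda r)^2+\lambda^2s^2.
\]
Here $v=F+\lambda y$. The product rule $L(PQ)=P\,LQ+Q\,LP+\nabla P^\intercal\mathbf G\nabla Q$ gives $w=v^2+p(pF_x+\lambda r)$ and
\begin{align*}
G_{11}&=p^2,\qquad Lv=Uv+V+\tfrac12p^2F_{xx},\\
Lw&=2v\,Lv+(pF_x+\lambda r)^2+\lambda^2s^2+p^2L(F_x)\\
&=2Uw+2(V+p^2F_{xx})v+R-p^2U^2+\tfrac12p^4F_{xxx}.
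\end{align*}
By Corollary~\ref{read}, both $V+\frac12p^2F_{xx}$ and $V+p^2F_{xx}$ are identifiable, and hence so is $p^2F_{xx}$. We conclude that, under (a) or (b),
\begin{equation}\label{UVR}
p^2\text{ and the polynomials }U,\ V,\ R\text{ are structurally identifiable.}
\end{equation}
These include the coefficients of $x''=Ux'+V$, the input-output equation of the noise-free model.

\section{Partially observed linear systems}\label{linear}

In this section and the next, we use the parameter names of \cite{BCRLB}. Except where we discuss equilibrium, the experiment satisfies (a) or (b) of Proposition~\ref{transfer}.

\subsection{Two-state Ornstein-Uhlenbeck process}\label{ou}

Consider, for $b\ne0$,
\begin{equation}\label{OU}
\begin{aligned}
\dd x&=-\big(a(x-e)+b(y-f)\big)\dd t+p\,\dd W_1,\\
\dd y&=-\big(c(x-e)+d(y-f)\big)\dd t+r\,\dd W_1+s\,\dd W_2,
\end{aligned}
\end{equation}
with $\tau=a+d>0$ and $\Delta=ad-bc>0$. Then $U=-\tau$, $V=-\Delta(x-e)$ and $R=(dp-br)^2+b^2s^2$, so \eqref{UVR} gives the identifiable set
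\[
\{a+d,\ ad-bc,\ e,\ p^2,\ (dp-br)^2+b^2s^2\}.
\]

At equilibrium, the classical spectral approach \cite{Glover} gives the same set. The process $x$ is Gaussian with mean $e$, and Fourier transformation of \eqref{OU} gives its spectral density as
\[
\frac1{2\pi}\,\frac{p^2\omega^2+R}{(\Delta-\omega^2)^2+\tau^2\omega^2}.
\]
The five combinations thus determine the law of $x$. Conversely, that law determines them whenever the numerator and denominator are coprime, which holds for almost all parameters. Exceptions do occur. If $b=d=p=1$, $c=r=0$ and $s^2=a^2-1$, the density is $1/(2\pi(\omega^2+1))$ for every $a>1$, and the coefficient $a+d$ of $(E_1)$ is not identifiable. The independence hypothesis in Theorem~\ref{main}(iii) therefore cannot simply be dropped at equilibrium.

\subsection{Geometric noise}

Now multiply the noise in the two lines of \eqref{OU} by $x$ and $y$, respectively. The model remains near-linear, and $\mathbf G$ is positive definite where $psxy\ne0$. Put $\mu=ae+bf$, $\kappa=pr$, $\rho=r^2+s^2$ and $u=-by=v+ax-\mu$. With $V=-\Delta(x-e)$ as before,
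\[
G_{11}=p^2x^2,\qquad Lv=V-\tau v,\qquad Lu=V-d\,v,\qquad w=v^2+\kappa xu-ap^2x^2.
\]
The product rule gives
\begin{align*}
Lw&=2v\,Lv+\rho u^2-2a\kappa xu+a^2p^2x^2+\kappa(uv+xLu+\kappa xu)-ap^2(2xv+p^2x^2)\\
&=(\rho+\kappa-2\tau)w+\big(2V-(2\rho+\kappa)\mu+I_1x\big)v+\rho\mu^2+I_2x+I_3x^2,
\end{align*}
where the constant $I_3$ is not needed, and
\[
I_1=2a(\rho-p^2)+\kappa(\tau-\rho),\qquad I_2=\kappa\Delta e-\mu\big(2a\rho+\kappa(2d-\rho)\big).
\]
Corollary~\ref{read} identifies $p^2,\tau,\Delta,e,I_1,I_2$ and the coefficients of the quadratic
\[
(\rho+\kappa)z^2-(2\rho+\kappa)\mu z+\rho\mu^2=(z-\mu)\big((\rho+\kappa)z-\rho\mu\big).
\]

Take $\bm\theta$ generic and $\bm\theta^*$ indistinguishable from it. Then $\mu^*$ is a root of this quadratic. Its value determines $\rho^*=\rho\mu^2/(\mu^*)^2$ and $\kappa^*=\rho+\kappa-\rho^*$, and then $a^*$ and $d^*$ through $I_1$ and $\tau$. If $\mu^*$ is the second root, then $\kappa^*=-\kappa(\rho+\kappa)/\rho\ne\kappa$, and $I_2^*=I_2$ fixes $\Delta e$ as a rational function of $a,d,\mu,p,\kappa,\rho$. This fails generically, since $c$ changes $\Delta e$ and none of those six quantities. Hence $\mu^*=\mu$, and for almost all parameters we recover the identifiable set of \cite{BCRLB},
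\[
\{a,\ d,\ bc,\ bf,\ e,\ pr,\ r^2,\ s^2\}.
\]

\section{Partially observed non-linear systems}\label{nonlinear}

Non-linear models may explode or leave their natural domain, so their moments need not exist. By Appendix~\ref{local}, the conclusions below hold regardless when the models being compared start from fixed, unknown states.

\subsection{Semi-logistic model}

This is \eqref{additive} with $F=ax(1-bx)$, $\lambda=c$, $H=d\,x(1-ex)$ and $K=f$. Thus $U=a+f-2abx$ and $V=(cd-af)x+(abf-cde)x^2$, and \eqref{UVR} gives
\[
\{ab,\ a+f,\ af-cd,\ abf-cde,\ p^2,\ (fp-cr)^2+c^2s^2\}.
\]
The list in \cite[Section~4.1]{BCRLB} also contains $c^2$. That entry cannot be identifiable when $y(0)$ is unknown: doubling $y$ changes $(c,d,r,s)$ to $(c/2,2d,2r,2s)$ and leaves $x$ unchanged.

\subsection{Simplified Lotka-Volterra model}

This is \eqref{additive} with $F=ax$, $\lambda=b$, $H=0$, $K=c+d\,x$ and $r=0$, so that
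\[
U=a+c+d\,x,\qquad V=-ax(c+d\,x),\qquad R=p^2(c+d\,x)^2+b^2s^2.
\]
For $d\ne0$, we obtain $\{a,c,d,p^2,b^2s^2\}$, a set reached in \cite{BCRLB} by symbolic elimination to third order. It is exhaustive, because it determines the generator of $(x,by)$.

\subsection{Chemical Langevin equation}

For the reactions $2X\rightleftharpoons Y$, $\varnothing\rightleftharpoons Y$ and $\varnothing\rightleftharpoons X$, with positive rates, we have
\begin{gather*}
f_1=-2\alpha x^2-\zeta x+2\beta y+\varepsilon,\qquad f_2=\alpha x^2-(\beta+\delta)y+\gamma,\\
G_{11}=4\alpha x^2+4\beta y+\varepsilon+\zeta x^\ell,\quad G_{12}=-2\alpha x^2-2\beta y,\quad G_{22}=\alpha x^2+(\beta+\delta)y+\gamma.
\end{gather*}
Mass-action kinetics gives $\ell=1$, while the equation printed in \cite{BCRLB} has $\ell=2$; we allow either. The model is near-linear, and $\mathbf G$ is positive definite for $x,y>0$. Since $v=f_1$,
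\[
G_{11}=2v+8\alpha x^2+2\zeta x+\zeta x^\ell-\varepsilon,
\]
which identifies $\varepsilon$, $\zeta$ and $\alpha$. Expanding $L^2x=-2\alpha Lx^2-\zeta Lx+2\beta f_2$ in the basis gives $(E_1)$,
\[
m_1''=-2\alpha m_2'-(\beta+\delta+\zeta)m_1'-2\alpha\delta m_2-(\beta+\delta)\zeta m_1+(\beta+\delta)\varepsilon+2\beta\gamma,
\]
which identifies $\delta$, then $\beta$, then $\gamma$. All six rates are therefore globally identifiable, where \cite{BCRLB} concludes local identifiability.

\section{Discussion}

Exact identifiability analysis of a near-linear SDE requires both the removal of hidden moments and the independence of the terms that remain. These are the two properties of the basis \eqref{B}. One comparison of leading monomials therefore replaces the recursive elimination of \cite{BCRLB} and, when the initial state varies, its conjectural step. In the examples, expanding three polynomials replaces the computer algebra.

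Some limitations remain. We prove identifiability without an independence hypothesis for a set of initial states of positive area, and for one initial state with non-degenerate noise. For other experiments, including equilibrium, independence is a hypothesis here as it is in \cite{BCRLB}. Section~\ref{ou} shows that it can fail, and it would be useful to describe all such failures. We have not revisited the separate Gaussian calculations of \cite{BCRLB} for higher dimensions and other observation regimes, which do not use the elimination method.

\appendix
\section{Appendix}

\subsection{Relation to the elimination algorithm}\label{algorithm}

Algorithm~1 of \cite{BCRLB} replaces $m_{i,j}$, for $j\ge1$, by a non-zero multiple of $m_{i+1,j-1}'$ plus moments of smaller monomials. By induction along the monomial order, its final formula for $m_{i,j}$ is a non-zero multiple of $m_{i+j}^{(j)}$, plus terms $m_l^{(k)}$ with $k<j$, or with $k=j$ and $l<i+j$. Its $n$th equation comes from substituting these formulae into the equation for $m_{0,n}'$. That equation therefore contains $m_n^{(n+1)}$, and every other non-basic term $m_l^{(k)}$ in it has $l<n$ and $k\le n+1$. Removing those terms with $(E_0),\dots,(E_{n-1})$ and their derivatives leaves a non-zero multiple of \eqref{En}, by uniqueness.

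The reduction is necessary. For \eqref{additive} with $K$ constant, the algorithm uses
\[
\lambda m_{i,1}=\frac{m_{i+1}'}{i+1}-\langle x^iF\rangle-\frac{ip^2}{2}m_{i-1},\qquad
\lambda m_{0,2}=m_{1,1}'-\langle yF\rangle-\langle xH\rangle-Km_{1,1}-pr,
\]
where the $m_{i-1}$ term is absent for $i=0$. Thus $\lambda^2m_{0,2}=\frac12m_2''-2F(0)m_1'+\cdots$, and the second equation is
\[
m_2'''-4F(0)\,m_1''+\cdots=0,
\]
with no other occurrence of $m_1''$. Translating $y$ changes $F(0)$ without changing $x$. If the constant terms of $F$ and $H$ are free parameters, this coefficient is therefore not identifiable. By Theorem~\ref{main}(iii), the terms of the unreduced equation other than $m_2'''$ are then linearly dependent, even when $F$ is non-linear.

\subsection{Models without finite moments}\label{local}

Suppose that the two models start from fixed states $\x_0$ and $\x_0^*$ and have the same observed law. Assume only that each solution exists until it leaves a small disc about its starting point. It may later be killed, after which test functions are set to zero. We show that \eqref{match} still holds at $t=0$.

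Let $T$ be the exit time from the disc and $\tilde\x$ the process stopped at $T$. The coefficients are bounded on the disc, so the Burkholder--Davis--Gundy inequality gives $\langle\sup_{u\le t}|\tilde\x(u)-\x_0|^{2M}\rangle=O(t^M)$ as $t\to0$, for every $M$. Hence $\Pr(T\le t)=O(t^M)$. For a polynomial $P$ and a bounded random variable $\Phi$ determined by time $t$, applying It\^o's lemma $M$ times gives
\[
\langle\Phi\,P(\tilde\x(t+h))\rangle=\sum_{k<M}\frac{h^k}{k!}\langle\Phi\,(L^kP)(\tilde\x(t))\rangle+O\big((t+h)^M\big).
\]
Let $\chi$ be a bounded continuous function with $\chi(x)=x$ on both discs, and put $t_l=h_1+\dots+h_l$ with each $h_l\ge0$. Replacing $\x$ by $\tilde\x$ and expanding the factors from last to first, we obtain
\[
\Big\langle\prod_{l=1}^N\chi(x(t_l))^{n_l}\Big\rangle=\sum_{k_1,\dots,k_N<M}\frac{h_1^{k_1}\cdots h_N^{k_N}}{k_1!\cdots k_N!}\,\big(L^{k_1}x^{n_1}\cdots L^{k_N}x^{n_N}\big)(\x_0)+O(t_N^M).
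\]
The left side is the same for both models and $M$ is arbitrary, so the coefficients agree. Thus $(Y1)(\x_0)=(Y^*1)(\x_0^*)$ for every expression $Y$.

If $Z^*1=0$ and $P=Z1$, it follows that $(YP)(\x_0)=0$ for every $Y$. When the initial states fill a set of positive area, this gives $P=0$ at once. When $\mathbf G(\x_0)$ is positive definite, the proof of Proposition~\ref{transfer} in case (b) applies unchanged. In either case, Corollary~\ref{read} holds without any assumption on moments, with \eqref{En} read as an identity among the polynomials $L^kx^i$.

\end{document}
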